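# Minimax Limits of Annotator Co-occurrence Imputation: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dawid-Skene (D&S) model can be learned by imputing the missing co-occurrences of annotator pairs and factoring the completed matrix. Ibrahim and Fu bounded the mean imputation error caused by missing pairs by $O(K\sqrt{\log M/d})$, where $K$ is the number of classes, $M$ the number of annotators, and $d$ the average number of co-labeling partners. This work determines how far that guarantee can be improved. With $k=\min\{K,d\}$, we prove a lower bound of order $k^{3/2}/d^2$. It holds for every non-adaptive dispatch of annotators, including dispatches with designated annotators, and for sufficiently scattered models. We then show that uniformly random dispatch attains the bound up to an absolute constant when $d\le e^K$, and up to a factor $\sqrt{1+(\log d)/k}$ in general. No incoherence or conditioning assumption is used, and sampling noise enters additively. The inverse-square decay depends on the symmetry of the factorization: if only co-occurrences between two disjoint groups are observed, the error is at least of order $\sqrt k/d$.

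## 1 Introduction

Crowdsourcing obtains labels from many imperfect annotators. To integrate their answers well, one has to learn how each annotator errs, usually without ground truth. The D&S model [1] is the standard description of this task. Its parameters can be identified from third-order statistics [2] or, under geometric conditions, from pairwise co-occurrences [3].

Ibrahim and Fu [4] arranged the co-occurrences as the blocks of a *symmetric nonnegative matrix factorization* (SymNMF) model. Most blocks are typically missing, because most pairs of annotators share no items. In two of their datasets, more than 90% are absent. Their method therefore begins with imputation, and its analysis leaves two challenges.

1. **Accuracy Challenge.** The guarantee in [4, Theorem 2] decays as $d^{-1/2}$, and is informative only when $d$ exceeds roughly $K^2\log M$. No lower bound accompanies it.
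2. **Dispatch Challenge.** The same work suggests designating annotators who co-label with everyone else. It is unclear whether this improves the worst-case error when confusion matrices may be ill-conditioned.

### 1.1 Contributions

**A Lower Bound for Every Dispatch.** We construct D&S models on which every method has mean error $\Omega(k^{3/2}/d^2)$, however the observed pairs are chosen in advance. The complete co-occurrence matrix would identify these models, so the obstacle lies in imputation.

**A Matching Upper Bound.** Under uniformly random dispatch, with at least $S$ items per observed pair, we attain mean error
$$O\left(S^{-1/2}+k\sqrt{k+\log d}\,/\,d^{2}\right).$$
This settles the minimax rate for $d\le e^K$, and the exponent of $d$ for every $K$. The estimator uses exhaustive search. Its initializer is a convex program without tuning parameters, which is already optimal in mean error for $d\le K$.

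**The Role of Symmetry.** We show that the inverse-square rate is impossible for the rectangular problem formed by two disjoint groups of annotators.

**Notation.** See Appendix A.

## 2 Background

### 2.1 Dawid-Skene Model

Items are independent, and each has a latent class drawn from a prior $\lambda$ on $[K]$, where $K\ge2$. Given the class, the $M$ annotators answer independently according to column-stochastic confusion matrices $A_m\in\mathbb R^{K\times K}$. The joint distribution of the answers of $m$ and $j$ is
$$R_{mj}=H_mH_j^\top,\qquad H_m=A_m\,\mathrm{Diag}(\lambda)^{1/2}.$$
Stacking the $H_m$ gives $H\in\mathbb R^{MK\times K}$ and the SymNMF model $X=HH^\top$. Note that $\|H_m\|_F^2=\sum_y\lambda(y)\|A_m(:,y)\|_2^2\le1$.

Each of the $L=M(M-1)/2$ pairs has a prescribed set of at least $S$ items. These sets may overlap arbitrarily. Let $\widehat R_{mj}$ be the empirical co-occurrence on that set, and put $N_{mj}=\widehat R_{mj}-R_{mj}$. Summing multinomial variances gives
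$$\mathbb E\|N_{mj}\|_F^2\le 1/S. \tag{1}$$
We allow $S=\infty$, meaning exact blocks.

An imputation method, possibly randomized, sees $\widehat R_{mj}$ only for pairs in a set $\Omega$. A *dispatch* is a distribution of $\Omega$, independent of the model and the annotations, with $\mathbb E|\Omega|\le pL$. We write
$$d=p(M-1),\qquad k=\min\{K,d\}.$$
*Uniform dispatch* includes each pair independently with probability $p$. The error of an imputation $\check R$ is
$$\mathrm{err}_s=\frac1L\sum_{m<j}\|\check R_{mj}-R_{mj}\|_F^s,\qquad s\in\{1,2\}.$$
Our main interest is the mean error $\mathrm{err}_1$, which is the loss used in [4].

### 2.2 Related Work - From Crowdsourcing to Matrix Completion

For binary one-coin annotators, learning from pairwise agreement is a rank-one completion problem [5]. General completion theory mostly assumes incoherence, including recent results at the optimal sampling rate [6]. The matrix $X$ need not be incoherent, since only a few annotators may be able to distinguish a given pair of classes.

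Without incoherence, Foygel and Srebro [7] obtained mean absolute error $O(d^{-1/2})$ and mean squared error $O(\log^3 d/d)$ for scalar matrices of bounded max-norm. Kelner et al. [8] complete a large submatrix by repeatedly setting aside troublesome rows and columns. For bounded positive semidefinite matrices, Nyström approximation from $d$ entire random columns has spectral error $\widetilde O(M/d)$; see [9] and [10, Sec. 1.1.2]. At rank $K$, this gives root mean squared error $\widetilde O(\sqrt K/d)$, using diagonal entries that are unavailable here.

We know of no earlier guarantee for uniformly sampled entries whose mean error decays as $d^{-2}$ without incoherence or conditioning assumptions.

### 2.3 Recent Development - Co-occurrence Imputation

If $H$ has rank $K$ and satisfies the *sufficiently scattered condition* (SSC), then $X$ identifies the D&S model [4, Proposition 1]. We need only one fact about these conditions: both hold when $\lambda>0$ and some $A_m=I$, because the rows of $H$ then generate the nonnegative orthant.

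Two imputation guarantees are given in [4]. The first uses designated annotators and requires well-conditioned confusion matrices. The second allows arbitrary confusion matrices and observes all pairs with equal probability. In our notation, it states
$$\mathrm{err}_1=O\left(K\sqrt{\log M/d}+\sqrt{M/S}\right) \tag{2}$$
with probability at least $1-3e^{-M}$. The factor $\sqrt M$ in the second term comes from this confidence level. Our bounds are in expectation, so the comparison of interest is with the first term.

## 3 Proposed Approach

### 3.1 A Lower Bound for Arbitrary Dispatch

**Theorem 1.** *Let $1\le d\le(M-1)/4$. For $s\in\{1,2\}$, there is a choice of item sets for which the following holds. For every dispatch and every imputation method, some D&S model satisfying the SSC has*
$$\mathbb E\,\mathrm{err}_s\ \gtrsim\ \frac{k^{2-s/2}}{d^2}+S^{-s/2}.$$
*The first term alone is a lower bound for exact blocks, and also for disjoint item sets.*

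The proof is in Appendix B. A fraction of order $k/d$ of the annotators are made informative. Each has too few informative partners to reveal its confusion matrix. An error of order $k^{-1/2}$ then remains on a fraction $(k/d)^2$ of the pairs. Small planted blocks are a familiar device in query lower bounds [11]. Here the planted block must also consist of valid co-occurrences and have many independently uncertain coordinates.

The hard models contain singular confusion matrices. These are allowed in (2), but excluded from the designated-annotator theorem of [4].

The identifiability argument in [3] rests on the blocks between two disjoint groups. Using only such blocks for imputation is much more costly.

**Proposition 1.** *Split the annotators into two groups of size $M/2$, and let $1\le d\le M/4$. Suppose that only cross-group pairs can be observed, and average the error over cross-group pairs. Even with exact blocks, every dispatch and method has worst-case errors $\mathbb E\,\mathrm{err}_1\gtrsim\sqrt k/d$ and $\mathbb E\,\mathrm{err}_2\gtrsim1/d$.*

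An estimator that attains Theorem 1 must therefore exploit the fact that the two factors of $X$ coincide.

### 3.2 Log-Determinant Imputation

Let $\mathcal Z$ be the set of symmetric $MK\times MK$ matrices $Z$ with zero diagonal blocks and $2I+Z\succ0$. Define $\Phi(Z)=-\log\det(I+Z/2)$, and consider the convex program
$$\widehat Z=\arg\min_{Z\in\mathcal Z}\ \sum_{\{m,j\}\in\Omega}\|Z_{mj}-\widehat R_{mj}\|_F^2+8\,\Phi(Z). \tag{3}$$

**Theorem 2.** *Under uniform dispatch, the imputation $\check R_{mj}=\widehat Z_{mj}$ satisfies*
$$\mathbb E\,\mathrm{err}_2\le\frac{20}{S}+\min\left\{\frac{128}{d},\frac{2^{14}K}{d^2}\right\}$$
*for every D&S model.*

The proof is in Appendix C. Determinant maximization for completion goes back to Dempster [12], and Christiano [13] used the curvature of this regularizer to predict pairwise marginals. We combine that curvature with leave-one-out stability [14, 15]. The term $K/d^2$ arises because the gradient of $\Phi$ at the truth has rank at most $K$, apart from irrelevant diagonal blocks.

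### 3.3 Reweighted Imputation

For $d\gg K$, Theorem 2 gives mean error of order $\sqrt K/d$, which exceeds the lower bound by a factor $d/K$. To close the gap, we must concentrate the error on pairs in which *both* annotators are exceptional. We do so by giving each annotator its own accuracy scale.

Fix $\theta=2^{-17}$. A *state* consists of a factor $U\in\mathbb R^{MK\times K}$ with $\|U_m\|_F\le1$, and weights $t_m\le1/\theta$ that are integer powers of two. A tilde denotes division of factor blocks by $\sqrt{t_m}$, or of co-occurrence blocks by $\sqrt{t_mt_j}$, using the current weights.

**One Round.** The inputs are a state $(U,t)$, a set $T\subseteq[M]$, and a uniform subsample $\Omega'$ of rate $q\le\theta$. The output is a state $(U',t')$.

1. *Reset.* Put $t'_m=1/\theta$ for $m\in T$, and $t'_m=t_m/2$ otherwise. Tildes below refer to $t'$.
2. *Balance.* Let $\Gamma=(I+q\widetilde U^\top\widetilde U)^{-1}$. While some $m$ has $\|\widetilde U_m\Gamma^{1/2}\|_F^2>\theta$, double $t'_m$ and recompute $\Gamma$.
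3. *Fit.* Put $V=\theta^{-1/2}\widetilde U\Gamma^{1/2}$ and
$$F(B,Z)=\widetilde U\widetilde U^\top+BV^\top+VB^\top+Z.$$
Over $B\in\mathbb R^{MK\times K}$ and $Z\in\mathcal Z$, minimize
$$\sum_{\{m,j\}\in\Omega'}\left\|F(B,Z)_{mj}-\frac{\widehat R_{mj}}{\sqrt{t'_mt'_j}}\right\|_F^2+4\|B\|_F^2+16\,\Phi(Z).$$
Call the fitted matrix $\widehat F$.
4. *Refactor.* Subject to $\|U'_m\|_F\le1$ and $\|\widetilde U'_m-\widetilde U_m\|_F\le1$ for all $m$, choose $U'$ to minimize
$$q\|\widetilde U'\widetilde U'^\top-\widehat F\|_{\rm off}^2+\theta\|(\widetilde U'-\widetilde U)\Gamma^{-1/2}\|_F^2.$$

Step 2 adapts the leverage-score reweighting of [16]. Step 1 is related to the removal of rows in [8], but exceptional annotators stay in the problem. Their co-occurrences with ordinary annotators continue to improve.

The appropriate sets $T$ depend on the unknown model. The full estimator, specified in Appendix D, searches over them using held-out pairs. It knows $p$ and $S$.

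**Theorem 3.** *Under uniform dispatch with $d\ge1$, there is an imputation method such that every D&S model satisfies*
$$\mathbb E\,\mathrm{err}_1\ \lesssim\ \frac{k\sqrt{k+\log d}}{d^2}+\frac1{\sqrt S}.$$

Let $\mathcal R_s$ be the minimax value of $\mathbb E\,\mathrm{err}_s$, with the worst case taken over models and item sets. Theorems 1–3 give the following.

**Corollary 1.** *For $1\le d\le(M-1)/4$,*
$$\frac{k^{3/2}}{d^2}+\frac1{\sqrt S}\ \lesssim\ \mathcal R_1\ \lesssim\ \frac{k^{3/2}}{d^2}\sqrt{1+\frac{\log d}{k}}+\frac1{\sqrt S},
\qquad
\mathcal R_2\asymp\frac{k}{d^2}+\frac1S.$$
*These bounds hold both for uniform dispatch and for the best dispatch. The bounds on $\mathcal R_1$ agree up to an absolute constant when $d\le e^K$.*

**Remark 1.** For large $S$ and $M$, mean error $\varepsilon$ requires about $\min\{\varepsilon^{-2},K^{3/4}\varepsilon^{-1/2}\}$ partners per annotator, up to the displayed logarithmic factor. Bound (2) asks for $K^2\varepsilon^{-2}\log M$.

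**Remark 2.** The upper bounds do not use nonnegativity or the height of the blocks. They apply to any positive semidefinite matrix of rank at most $K$ with entries in $[-1,1]$, given observations in $[-1,1]$ that satisfy (1).

**Complexity.** Problem (3) is a convex program of polynomial size. The estimator of Theorem 3 uses nonconvex refactoring and an exponential search. It establishes the statistical limit and is not offered as a practical algorithm.

## 4 Conclusion

Once annotators have more partners than there are classes, the optimal mean imputation error falls as the inverse square of the number of partners, until it reaches the sampling noise. Uniform dispatch attains this rate, up to a factor $\sqrt{(\log d)/K}$ when $d>e^K$. No non-adaptive use of designated annotators beats it in the worst case.

Three questions remain open here: whether that last factor can be removed, whether Theorem 3 can be attained in polynomial time, and how much the noise term improves for disjoint item sets. Our lower bound for the noise term uses shared items.

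## References

[1] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Applied Statistics*, 1979.

[2] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *NeurIPS*, 2014.

[3] S. Ibrahim, X. Fu, N. Kargas, and K. Huang, "Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms," *NeurIPS*, 2019.

[4] S. Ibrahim and X. Fu, "Crowdsourcing via annotator co-occurrence imputation and provable symmetric nonnegative matrix factorization," arXiv:2106.07193, 2021.

[5] Y. Ma, A. Olshevsky, V. Saligrama, and C. Szepesvári, "Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers," *ICML*, 2018.

[6] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

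[7] R. Foygel and N. Srebro, "Concentration-based guarantees for low-rank matrix reconstruction," *COLT*, 2011.

[8] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," *FOCS*, 2023.

[9] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *NeurIPS*, 2017.

[10] R. Bhattacharjee et al., "Universal matrix sparsifiers and fast deterministic algorithms for linear algebra," arXiv:2305.05826, 2023.

[11] C. Musco and D. P. Woodruff, "Sublinear time low-rank approximation of positive semidefinite matrices," *FOCS*, 2017.

[12] A. P. Dempster, "Covariance selection," *Biometrics*, 1972.

[13] P. Christiano, "Online local learning via semidefinite programming," *STOC*, 2014.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[15] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Computation*, 2003.

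[16] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[17] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," *ICML*, 2017.

[18] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 1991.

## Appendix A: Notation

| Notation | Definition |
|---|---|
| $W_m$, $Z_{mj}$ | Blocks of a factor and of a symmetric block matrix |
| $Z_e$ | The block $Z_{mj}$ for the pair $e=\{m,j\}$, $m<j$ |
| $\lVert Z\rVert_{\rm off}^2$ | $\sum_{m<j}\lVert Z_{mj}\rVert_F^2$ |
| $\mathrm{off}(Z)$ | $Z$ with its diagonal blocks set to zero |
| $\lVert x\rVert_{L_2}$ | $(\mathbb E x^2)^{1/2}$ |
| $\lesssim$, $\gtrsim$, $\asymp$, $C$ | Comparisons up to absolute constants, and such a constant |

Logarithms are natural unless marked otherwise. Ties are broken by fixed measurable rules. We often use $d^2/2\le p^2L\le d^2$.

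## Appendix B: Proof of Theorem 1 and Proposition 1

We use the following lemma, proved in Appendix E.

**Lemma 1.** *Let $b$ be uniform on $[-1,1]^r$, and let $z=Qb$ for an orthogonal $Q$. Any estimator $\hat z$ that sees only the projection of $z$ onto a fixed subspace of dimension at most $r/4$ satisfies $\mathbb E\|z-\hat z\|_1\ge r/8$.*

### B.1 The Hard Models

Let $r$ be the largest power of two not exceeding $\min\{K/2,d\}$, so $r>k/4$. Partition the classes into $2r$ nonempty groups indexed by $(\sigma,y)\in\{\pm1\}\times[r]$. Give each group mass $1/(2r)$, divided equally among its classes.

A vector $b\in[-1,1]^r$ defines an annotator who, on group $(\sigma,y)$, answers 1 with probability $(1+\sigma b(y))/2$ and otherwise answers 2. With $u=(1,1,0,\dots,0)^\top$ and $v=(1,-1,0,\dots,0)^\top$, two such annotators have
$$R_{mj}=\frac14\left(uu^\top+\frac{\langle b_m,b_j\rangle}{r}vv^\top\right). \tag{4}$$
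Hence $v^\top\check R_{mj}v$ estimates $\langle b_m,b_j\rangle/r$ with error at most $2\|\check R_{mj}-R_{mj}\|_F$.

Let $\chi_1,\dots,\chi_r$ be the rows of a Hadamard matrix, and put $\alpha=r/(128d)$. Independently, make each annotator

- a *target* with probability $\alpha$, with $b$ uniform on $[-1,1]^r$;
- a *probe* with probability $\alpha$, with $b$ uniform on $\{\chi_1,\dots,\chi_r\}$;
- a *spammer* otherwise, with $b=0$.

Finally, replace a uniformly chosen annotator $m_0$ by one with $A_{m_0}=I$. Every resulting model satisfies the SSC. We lower bound the average risk over this distribution.

### B.2 The Missing-Pair Term

With disjoint item sets, the data can be simulated from the exact observed blocks. We may therefore give the method those exact blocks.

Call an ordered pair $(m,j)$ *good* if it is unobserved, $m$ has at most $8d$ partners, and $m_0$ is neither $m$, $j$, nor a partner of $m$. Choose a pair uniformly. Since $M\ge5$, we have $m_0\notin\{m,j\}$ with probability at least $3/5$. Given this, the other conditions fail with total probability at most $p+1/8+p\le5/8$. The pair is thus good with probability greater than $1/5$.

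Fix $\Omega$, $m_0$ and a good pair. The expected number of non-spammer partners of $m$ is at most $16\alpha d=r/8$. By independence and Markov's inequality, with probability at least $\alpha^2/2$, annotator $m$ is a target, $j$ is a probe, and $m$ has at most $r/4$ non-spammer partners.

Condition on this event, and reveal every confusion matrix except $A_m$. By (4), the observations depend on $b_m$ only through its projection onto the span of its partners' vectors. This span has dimension at most $r/4$. It is independent of the uniform index $a$ with $b_j=\chi_a$.

Apply Lemma 1 to $z_a=\langle b_m,\chi_a\rangle/\sqrt r$, and average over $a$. The expected error in estimating $\langle b_m,b_j\rangle/r$ is at least $1/(8\sqrt r)$. The expected block error is therefore at least $1/(16\sqrt r)$. Jensen's inequality gives
$$\mathbb E\,\mathrm{err}_s\ge\frac{\alpha^2}{10}(16\sqrt r)^{-s}\gtrsim\frac{k^{2-s/2}}{d^2}.$$

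### B.3 The Sampling Term

Let all pairs use the same $S$ items, and let every $A_m=I$. Consider two priors that give class 1 mass $1/2\pm\epsilon$, where $\epsilon=1/(8\sqrt S)$, and divide the remainder equally.

The Kullback-Leibler divergence between the two data distributions is at most $32S\epsilon^2/3=1/6$. Their total variation distance is thus below $1/2$. Each block differs by at least $2\epsilon$ between the models. Under their equal mixture, each block is therefore estimated with error at least $\epsilon$ with probability at least $1/4$. This gives $\mathbb E\,\mathrm{err}_s\gtrsim S^{-s/2}$. Taking the larger of the two lower bounds proves Theorem 1. ∎

### B.4 Two Disjoint Groups

Make every annotator in the first group a target. Make each annotator in the second a probe with probability $\alpha$, and a spammer otherwise.

A uniform cross-group pair $(m,j)$, with $m$ in the first group, is unobserved and has $\deg(m)\le8d$ with probability at least $1-2d/M-1/8\ge3/8$. The argument of B.2 now needs only one endpoint to be rare. It gives $\mathbb E\,\mathrm{err}_s\ge(3\alpha/16)(16\sqrt r)^{-s}$, which proves Proposition 1. ∎

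## Appendix C: Proof of Theorem 2

The next two lemmas are proved in Appendices F and G.

**Lemma 2.** *Let $\Psi$ be a smooth, strictly convex function with compact sublevel sets on an open convex subset of a Euclidean space. Let $F$ be an affine map into block matrices, with linear part $\dot F$. Suppose that*
$$\nabla^2\Psi(\xi)[h,h]\ge2\|\dot F(h)_e\|_F^2\quad\text{for all }\xi,h,e. \tag{5}$$
*Fix blocks $G_e$, let $\Omega'$ be uniform of rate $q$, and let $\hat\xi$ minimize $\sum_{e\in\Omega'}\|F(\xi)_e-G_e\|_F^2+\Psi(\xi)$. Then, for every fixed $\xi^*$,*
$$\mathbb E\|F(\hat\xi)-F(\xi^*)\|_{\rm off}^2\le10\|F(\xi^*)-G\|_{\rm off}^2+\frac8q\,\mathbb E[\Psi(\xi^*)-\Psi(\hat\xi)].$$

**Lemma 3.** *The function $\Phi$ is strictly convex on $\mathcal Z$, has compact sublevel sets, and satisfies $\nabla^2\Phi(Z)[D,D]\ge\|D_e\|_F^2/4$ for every pair $e$. If $E$ has $K$ columns and $\|E_m\|_F\le1$ for all $m$, then $Z^*=\mathrm{off}(EE^\top)$ lies in $\mathcal Z$, and*
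$$\Phi(Z^*)-\Phi(Z)\le\min\{M,\ \sqrt{2K}\,\|Z-Z^*\|_{\rm off}\}\quad\text{for all }Z\in\mathcal Z.$$

Condition on the annotations, and apply Lemma 2 with $F(Z)=Z$, $\Psi=8\Phi$ and $\xi^*=\mathrm{off}(X)$. Then average over the annotations. By (1) and Lemma 3, the quantity $x^2=\mathbb E\|\widehat Z-X\|_{\rm off}^2$ satisfies
$$x^2\le\frac{10L}{S}+\frac{64}{p}\min\{M,\sqrt{2K}\,x\}.$$
The first branch gives $x^2/L\le10/S+128/d$. The second gives $x^2\le20L/S+2^{13}K/p^2$, because $x^2\le a+bx$ implies $x^2\le2a+b^2$. Dividing by $L$ finishes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $J$ be the largest integer with
$$2^J\le\min\{d/K,\ \sqrt{KS}/d\}.$$
If $J<1$, then $d<2K$ or $\sqrt K/d<2/\sqrt S$. In either case, Theorem 2 and Cauchy-Schwarz suffice. Assume from now on that $J\ge1$. Then $k=K$, and (1) gives
$$4^J\,\mathbb E\|N\|_{\rm off}^2\le4^JL/S\le K/p^2. \tag{6}$$

Measure the error of a state by $\delta(U,t)=\|\widetilde U\widetilde U^\top-\widetilde X\|_F$, including the diagonal blocks. We need a Procrustes inequality of the type used in [17], and a contraction bound for one round. Their proofs are in Appendices H and I.

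**Lemma 4.** *Let $H,U$ be matrices of the same size with $K$ columns, and put $\delta=\|HH^\top-UU^\top\|_F$. For some orthogonal $Q$, the matrix $E=HQ-U$ satisfies $\|E\|_F^2\le\sqrt{2K}\,\delta$ and $\|EU^\top\|_F^2\le2\delta^2$.*

**Lemma 5.** *Every round returns a state with $t'_m\ge t_m/2$ for all $m$, and equality holds for all but at most $|T|+2K/(\theta q)$ indices. Moreover, for each state with error $\delta$, there is a set $T^*$, determined by $(U,t,H)$, with $|T^*|\le\sqrt{8K}\,\delta$ such that the round with $T=T^*$ satisfies*
$$\mathbb E_{\Omega'}\,\delta(U',t')^2\le\frac{\delta^2}{4}+C\left(\frac K{q^2}+\|\widetilde N\|_{\rm off}^2\right).$$
*Here the annotations are fixed, and $\widetilde N$ uses the weights $t'$.*

### D.1 Sample Splitting and Initialization

Put $r_0=1$. For $1\le i\le J$, put
$$r_i=\min\{i,J+1-i\}^2,\qquad q_i=\frac{\theta p}{4r_i}.$$
From $\Omega$, generate independent uniform subsamples $\Omega_0$ and $\Omega_{\rm v}$ of rate $p/4$, and $\Omega_i$ of rate $q_i$. These rates sum to at most $p$, so their union has some rate $p_*\le p$. To generate them, retain each pair of $\Omega$ with probability $p_*/p$, and draw its memberships conditionally on belonging to at least one subsample.

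Solve (3) on $\Omega_0$. Let $U^{(0)}$ minimize $\|UU^\top-\widehat Z\|_{\rm off}$ subject to $\|U_m\|_F\le1$, and put $t_m^{(0)}=1/\theta$.

Write $x=\|\widehat Z-X\|_{\rm off}$ and $\Delta=U^{(0)}U^{(0)\top}-X$. Since $H$ is feasible, $\|\Delta\|_{\rm off}\le2x$. With $E$ from Lemma 4, we also have $\|\Delta_{mm}\|_F\le2\|E_m\|_F$. Hence
$$\|\Delta\|_F^2\le8x^2+4\sqrt{2K}\,\|\Delta\|_F,$$
so $\|\Delta\|_F^2\le16x^2+32K$. Theorem 2 and (6) show that the initial error satisfies $\|\delta_0\|_{L_2}\lesssim\sqrt K/p$.

### D.2 The Oracle Run

For the analysis, run round $i$ on $\Omega_i$ with the set $T_i^*$ from Lemma 5. Let $(U^{(i)},t^{(i)})$ be the resulting state, $\delta_i$ its error, and $\Delta^{(i)}=U^{(i)}U^{(i)\top}-X$.

All weights are at least $2^{-J}$, so $\|\widetilde N\|_{\rm off}\le2^J\|N\|_{\rm off}$. Lemma 5 and (6) give
$$\|\delta_i\|_{L_2}\le\tfrac12\|\delta_{i-1}\|_{L_2}+Cr_i\sqrt K/p.$$
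Since $r_h\le(i-h+1)^2r_i$ for $h\le i$, unrolling yields
$$\|\delta_i\|_{L_2}\lesssim r_i\sqrt K/p. \tag{7}$$

Let $a_i$ count the weights that are not simply halved in round $i$. Lemma 5 and (7) give
$$\big\||T_i^*|\big\|_{L_2}+\|a_i\|_{L_2}\lesssim r_iK/p. \tag{8}$$
The total weight $\mu_i=\sum_mt_m^{(i)}$ satisfies $\mu_i\le\mu_{i-1}/2+a_i/\theta$. Unrolling again and using $r_J=1$, we obtain $\|\mu_J\|_{L_2}\lesssim2^{-J}M+K/p$.

Cauchy-Schwarz gives $\sum_e\|\Delta_e^{(J)}\|_F\le\delta_J\mu_J$. By the maximality of $J$,
$$\frac1L\,\mathbb E\sum_e\|\Delta_e^{(J)}\|_F\lesssim\frac{\sqrt K}{d}\left(2^{-J}+\frac Kd\right)\lesssim\frac{K^{3/2}}{d^2}+\frac1{\sqrt S}. \tag{9}$$

We also need a tail bound for earlier rounds. At most $a_1+\dots+a_i$ annotators have weight different from $2^{-i}/\theta$ after round $i$. By (8), this number has $L_2$ norm $O(i^3K/p)$. Any pair with an endpoint outside this set has $t^{(i)}_mt^{(i)}_j\le2^{-i}/\theta^2$. Thus (7) gives, for every $n\ge0$,
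$$\mathbb E\,\#\{e:\|\Delta_e^{(i)}\|_F>2^{-n-1}\}\lesssim\frac{i^6K^2+(1+i)^4\,4^n2^{-i}K}{p^2}. \tag{10}$$

### D.3 Selecting the Sets from Data

Choose an integer $n_0\ge0$ with $4^{n_0}\asymp K+\log d$. For $0\le n\le n_1:=\lceil2\log_2d\rceil$, define
$$i(n)=\min\{J,\ 2\max\{n-n_0,0\}\}.$$
A *candidate at level $n$* is any sequence $c=(T_1,\dots,T_{i(n)})$ of subsets of $[M]$. Running the corresponding rounds produces a factor $U^c$ and a matrix $X^c=U^cU^{c\top}$.

Let $\pi(c)$ be the probability of $c$ when each annotator enters each set independently with probability $1/d$. By (8), the oracle candidate $c_n^*=(T_1^*,\dots,T_{i(n)}^*)$ satisfies
$$\mathbb E\log\frac1{\pi(c_n^*)}\le\sum_{h=1}^{i(n)}\left(\mathbb E|T_h^*|\log d+\frac{2M}d\right)\lesssim\frac{i(n)^3K\log d}{p}. \tag{11}$$

Let $\beta_n(c)$ count all pairs with $\|X_e^c-\widehat R_e\|_F>2^{-n}$, and let $\hat\beta_n(c)$ count those in $\Omega_{\rm v}$. Select
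$$\hat c_n\in\arg\min_c\ \{\hat\beta_n(c)+\log(1/\pi(c))\}.$$

Condition on the annotations and on $\Omega_0,\dots,\Omega_J$. Then $\hat\beta_n(c)$ is binomial, and $\mathbb Ee^{-\hat\beta_n(c)}\le e^{-p\beta_n(c)/8}$. Consequently,
$$\mathbb E\sum_c\pi(c)\exp\big(p\beta_n(c)/8-\hat\beta_n(c)\big)\le1.$$
Keep only the term $c=\hat c_n$, apply Jensen's inequality, and use the minimality of $\hat c_n$. This gives
$$\frac p8\,\mathbb E\beta_n(\hat c_n)\le\frac p4\,\beta_n(c_n^*)+\log\frac1{\pi(c_n^*)}.$$
Removing the conditioning and using (11),
$$\mathbb E\beta_n(\hat c_n)\lesssim\mathbb E\beta_n(c_n^*)+i(n)^3K(\log d)/p^2. \tag{12}$$

### D.4 Combining the Levels

We use an intersection rule in the manner of Lepskii [18]. For each pair $e$, list the closed Frobenius unit ball about zero, followed by the closed balls of radius $2^{-n}$ about $X_e^{\hat c_n}$, for $n=0,\dots,n_1$. Take the longest initial part of this list with nonempty intersection, and let $\check R_e$ be a point of that intersection.

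The unit ball contains $\widehat R_e$. If level $n$ is the first whose ball misses $\widehat R_e$, then $\check R_e$ and $\widehat R_e$ both lie in the preceding ball. Their distance is at most $4\cdot2^{-n}$. If no ball misses it, their distance is at most $2/d^2$. Therefore,
$$\mathbb E\,\mathrm{err}_1\le\frac1{\sqrt S}+\frac2{d^2}+\frac4L\sum_n2^{-n}\,\mathbb E\beta_n(\hat c_n). \tag{13}$$

Insert (12), and note that
$$\beta_n(c_n^*)\le\#\{e:\|N_e\|_F>2^{-n-1}\}+\#\{e:\|\Delta_e^{(i(n))}\|_F>2^{-n-1}\}.$$
We have $\sum_n2^{-n}\mathbf 1\{x>2^{-n-1}\}\le4x$ for $x\ge0$. The noise counts thus contribute $O(S^{-1/2})$ to (13). The error counts at levels with $i(n)=J$ contribute at most a constant times (9).

It remains to bound the other error counts, using (10), and all selection terms from (12).

- If $n\le n_0$, then $i(n)=0$, and these terms total $O(4^nK/p^2)$.
- If $n=n_0+s$ with $s\ge1$, then $i(n)\le2s$. Whenever $i(n)<J$, we also have $4^n2^{-i(n)}=4^{n_0}$. These terms therefore total $O(s^64^{n_0}K/p^2)$.

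Their contribution to (13) is at most
$$\frac{CK}{p^2L}\left(\sum_{n=0}^{n_0}2^n+2^{n_0}\sum_{s\ge1}s^62^{-s}\right)\lesssim\frac{K\sqrt{K+\log d}}{d^2}.$$
This proves Theorem 3. ∎

## Appendix E: Proof of Lemma 1

Write the observation as $Wz$, where $W$ has $n\le r/4$ orthonormal rows. By Cauchy-Binet, the squared maximal minors of $W$ sum to one. Some set $I$ of $n$ columns therefore has $|\det W_I|\ge2^{-r/2}$. Let $I'$ be its complement. The map $z\mapsto(Wz,z_{I'})$ has the same absolute determinant.

The differential entropy of $z$ is $r\log2$, and its covariance is one third of the identity. The Gaussian maximum-entropy bound for $Wz$ gives
$$h(z_{I'}\mid Wz)\ge\frac r2\log2-\frac n2\log\frac{2\pi e}{3}\ge0.$$
The Laplace maximum-entropy bound gives
$$h(z_{I'}\mid Wz)\le h(z_{I'}-\hat z_{I'})\le|I'|\log\frac{2e\,\mathbb E\|z_{I'}-\hat z_{I'}\|_1}{|I'|}.$$
Hence $\mathbb E\|z-\hat z\|_1\ge|I'|/(2e)\ge3r/(8e)>r/8$. ∎

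## Appendix F: Proof of Lemma 2

Fix a pair $e$ and the rest of $\Omega'$. Let $\xi^+$ and $\xi^-$ be the minimizers with and without $e$, and put $h=\xi^+-\xi^-$. Let $\mathcal J$ be the objective without $e$. By (5) and the two optimality conditions,
$$2\|\dot F(h)_e\|_F^2\le\langle\nabla\mathcal J(\xi^+)-\nabla\mathcal J(\xi^-),h\rangle\le2\|F(\xi^+)_e-G_e\|_F\,\|\dot F(h)_e\|_F.$$
The residual of $\xi^-$ at $e$ is thus at most twice that of $\xi^+$. Since $\xi^+$ is independent of the event $e\in\Omega'$,
$$q\,\mathbb E\|F(\hat\xi)_e-G_e\|_F^2\le4\,\mathbb E\left[\mathbf 1\{e\in\Omega'\}\|F(\hat\xi)_e-G_e\|_F^2\right].$$
Sum over $e$, and compare the objective values of $\hat\xi$ and $\xi^*$:
$$q\,\mathbb E\|F(\hat\xi)-G\|_{\rm off}^2\le4q\|F(\xi^*)-G\|_{\rm off}^2+4\,\mathbb E[\Psi(\xi^*)-\Psi(\hat\xi)].$$
The claim follows from $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

## Appendix G: Proof of Lemma 3

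The set $\mathcal Z$ is bounded, and $\Phi$ diverges at its boundary, so the sublevel sets are compact. With $\Sigma=2I+Z$,
$$\nabla^2\Phi(Z)[D,D]=\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F^2.$$
This proves strict convexity. Each block row of $\Sigma^{1/2}$ has operator norm $\sqrt2$, because $\Sigma_{mm}=2I$. Thus $\|D_{mj}\|_F\le2\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F$, which is the curvature bound.

Next, write $2I+Z^*=\Lambda+EE^\top$, where $\Lambda$ is block diagonal with blocks $2I-E_mE_m^\top\succeq I$. This shows $Z^*\in\mathcal Z$. Since $-\log(1-x/2)\le x$ on $[0,1]$,
$$\Phi(Z^*)\le-\log\det(\Lambda/2)\le\|E\|_F^2\le M.$$
Hadamard's inequality gives $\Phi(Z)\ge0$, proving the first bound.

For the second, put $G=\Lambda^{-1}-(\Lambda+EE^\top)^{-1}$. It has rank at most $K$ and satisfies $0\preceq G\preceq I$, so $\|G\|_F\le\sqrt K$. Also, $\Lambda^{-1}$ is orthogonal to $Z-Z^*$. Convexity yields
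$$\Phi(Z^*)-\Phi(Z)\le\langle G,Z^*-Z\rangle\le\sqrt{2K}\,\|Z-Z^*\|_{\rm off}.\qquad∎$$

## Appendix H: Proof of Lemma 4

Use the polar decomposition to choose $Q$ with $U^\top HQ$ symmetric and positive semidefinite. Put $P=HQ+U$. Then $E^\top P$ is symmetric, $P^\top P\succeq U^\top U$, and $P^\top P\succeq E^\top E$. Since $HH^\top-UU^\top=(EP^\top+PE^\top)/2$,
$$2\delta^2=\|EP^\top\|_F^2+\mathrm{tr}\big((E^\top P)^2\big)\ge\|EP^\top\|_F^2\ge\max\{\|EU^\top\|_F^2,\|EE^\top\|_F^2\}.$$
Finally, $\|E\|_F^2=\mathrm{tr}(EE^\top)\le\sqrt K\,\|EE^\top\|_F$. ∎

## Appendix I: Proof of Lemma 5

### I.1 The Weight Update

The score $\|\widetilde U_m\Gamma^{1/2}\|_F^2$ is at most $1/t'_m$. A weight is therefore doubled only when it is below $1/\theta$. Step 2 terminates with $t_m/2\le t'_m\le1/\theta$.

Doubling any weight increases $\Gamma$ in the semidefinite order. An index that was doubled has score above $\theta/2$ just after its last doubling, and that score cannot subsequently decrease. The final scores sum to $\mathrm{tr}(\Gamma\widetilde U^\top\widetilde U)\le K/q$. At most $2K/(\theta q)$ indices are thus doubled, proving the first assertion. At termination,
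$$\|V_m\|_F\le1,\qquad\|V\|_2^2\le1/(\theta q). \tag{14}$$

Apply Lemma 4 to the factors scaled by the old weights $t$. With the resulting $Q$, put $E=HQ-U$ and
$$T^*=\{m:\|E_m\|_F^2>t_m/2\}.$$
Since $\sum_m\|E_m\|_F^2/t_m\le\sqrt{2K}\,\delta$, we have $|T^*|\le\sqrt{8K}\,\delta$.

From now on, $T=T^*$ and tildes use $t'$, which does not depend on $\Omega'$. Every $\|\widetilde E_m\|_F\le1$. Outside $T^*$ this follows from $t'_m\ge t_m/2$, and inside it from $\|E_m\|_F^2\le4\le1/\theta$.

Define $\rho(W)=\|W\Gamma^{-1/2}\|_F^2=\|W\|_F^2+q\|W\widetilde U^\top\|_F^2$. Lemma 4 and $t'\ge t/2$ give
$$\rho_0:=\rho(\widetilde E)\le2\sqrt{2K}\,\delta+8q\delta^2\le9q\delta^2+2K/q. \tag{15}$$

### I.2 The Fit

Let $\Psi(B,Z)=4\|B\|_F^2+16\Phi(Z)$. For a direction $(D_B,D_Z)$, (14) gives
$$\|\dot F(D_B,D_Z)_e\|_F^2\le4\|D_B\|_F^2+2\|(D_Z)_e\|_F^2.$$
Together with Lemma 3, this verifies (5).

Take $B^*=\theta^{1/2}\widetilde E\Gamma^{-1/2}$ and $Z^*=\mathrm{off}(\widetilde E\widetilde E^\top)$. Then $B^*V^\top=\widetilde E\widetilde U^\top$, so $F(B^*,Z^*)$ agrees with $\widetilde X$ off the diagonal. Also, $\|B^*\|_F^2=\theta\rho_0$.

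Let $(\widehat B,\widehat Z)$ be the minimizer in Step 3. Put $x=\|\widehat F-\widetilde X\|_{\rm off}$ and $b=\|\widehat B-B^*\|_F$. By (14) and the triangle inequality,
$$\|\widehat Z-Z^*\|_{\rm off}\le x+\frac{2b}{\sqrt{\theta q}},\qquad\|B^*\|_F^2-\|\widehat B\|_F^2\le2\|B^*\|_F^2-\frac{b^2}2.$$
Lemma 3, followed by maximization over $b$, gives
$$\begin{aligned}
\Psi(B^*,Z^*)-\Psi(\widehat B,\widehat Z)&\le8\theta\rho_0-2b^2+16\sqrt{2K}\left(x+\frac{2b}{\sqrt{\theta q}}\right)\\
&\le8\theta\rho_0+16\sqrt{2K}\,x+\frac{256K}{\theta q}.
\end{aligned}$$
Apply Lemma 2, and absorb the linear term using $128\sqrt{2K}\,x\le qx^2/2+2^{14}K/q$. We obtain
$$q\,\mathbb Ex^2\le128\theta\rho_0+C\big(K/q+q\|\widetilde N\|_{\rm off}^2\big). \tag{16}$$

### I.3 The Refactoring

The factor $HQ$ is feasible in Step 4, with objective value $v=qx^2+\theta\rho_0$. Writing $W=\widetilde U'-\widetilde U$, we conclude that
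$$q\|\widetilde U'\widetilde U'^\top-\widetilde X\|_{\rm off}^2\le4v,\qquad\rho(W)\le v/\theta,\qquad\rho_0\le v/\theta.$$

It remains to control the diagonal blocks. Step 2 and $\|W_m\|_F\le1$ imply
$$\|(\widetilde U_m+W_m)(\widetilde U_m+W_m)^\top-\widetilde U_m\widetilde U_m^\top\|_F\le(2\sqrt\theta+1)\|W_m\Gamma^{-1/2}\|_F\le2\|W_m\Gamma^{-1/2}\|_F.$$
The same bound holds with $\widetilde E$ in place of $W$. The diagonal blocks of $\widetilde U'\widetilde U'^\top-\widetilde X$ therefore have total squared norm at most $8(\rho(W)+\rho_0)\le16v/\theta$.

Counting each off-diagonal block twice and using $q\le\theta$, we get $q\,\delta(U',t')^2\le24v$. By (15) and (16),
$$\mathbb E\,\delta(U',t')^2\le24\cdot129\cdot9\,\theta\,\delta^2+C\big(K/q^2+\|\widetilde N\|_{\rm off}^2\big).$$
Since $24\cdot129\cdot9=27864<2^{15}$ and $\theta=2^{-17}$, the coefficient of $\delta^2$ is below $1/4$. ∎
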